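\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{times}
\usepackage{latexsym}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\begin{document}
\begin{center}
\textbf{{\Large Low-weight codes for non-symmetric channels \\[1mm] nearly attain the Johnson bound}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider codes of length $n$ and constant weight $w$ for the $d_1$-distance of the non-symmetric ternary channel, and their binary and $q$-ary counterparts. We show that if $w\to\infty$ and $w=o(n)$, then the Johnson bound is attained up to a factor $e^{o(w)}$, at every distance. For a fixed alphabet and a distance that is a fixed proper fraction of $2w$, the condition $w=o(n)$ is also necessary. Our bounds determine the optimal rate at relative weight $\omega\to0$ up to $O(\omega^{5/4}\sqrt{\ln(1/\omega)})$. The Gilbert-Varshamov bound and the usual concatenation of algebraic geometry codes both miss this rate by a term of order $\omega$. We also show that on channels where no symbol is both the source and the result of an error, long codes correcting $t$ errors come within a factor $e\sqrt t$ of the Hamming bound, provided that $t$ is at most the average degree of the channel.
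\end{abstract}

\section{Introduction}
Bitouz\'e, Graell i Amat and Rosnes \cite{BGR} studied a ternary channel for memory cells in which the two outer levels are never confused directly. On the alphabet $\{-1,0,1\}$, error correction for this channel is governed by $d_1({\bf x},{\bf y})=\sum_i|x_i-y_i|$. Tolhuizen \cite{Tol} gave bounds for codes with this distance. He pointed out that the size of a ball depends on its center, and that the Hamming-like bound of \cite{BGR} therefore appears to be weak. His best asymptotic lower bound comes from the Gilbert-Varshamov (GV) argument on the words of one weight $w$. On these words all balls have the same size, and the natural packing bound is the Johnson bound \cite{Joh}.

This raises the question whether the best codes are closer to the packing bound or to the GV bound. For binary codes of fixed weight, R\"odl \cite{Rodl} showed that the Johnson bound is asymptotically attained; Kuzjurin \cite{Kuz} treated some cases of growing weight. When weight and distance are both proportional to the length, Ericson and Zinoviev \cite{EZ} improved the binary GV bound for some parameters with algebraic geometry codes. In that range, both their bound and the GV bound are smaller than the Johnson bound by a factor $e^{\gamma w}$, where $\gamma$ stays away from zero however small the relative weight is.

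We show that at low weight the packing bound is the right one: the loss can be reduced to $e^{o(w)}$ whenever $w\to\infty$ and $w=o(n)$ (Theorem~\ref{th:main}). This gives the first two terms of the optimal rate at small relative weight (Theorem~\ref{th:rate}), and there it improves the constant-weight bound of \cite{Tol} exponentially. As far as we know, these results are new for binary constant-weight codes as well. In Section~\ref{sec:fixed} we apply the same idea to codes without a weight constraint that correct a fixed number of errors, on tree alphabets and on one-way channels. We do not improve the known bounds for ternary codes of unrestricted weight.

Our construction restricts the graph of a codeword to a random set of points, and keeps the restrictions that have exactly the right size. Graphs of codewords were used as constant-weight codes in \cite{KS,EZ}. Random restrictions of finite geometries were used for covering designs in \cite{GPKS}.

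We use the following notation. The alphabet $Q_s$ consists of the symbol $0$ and $s\geq1$ non-zero symbols. We identify ${\bf x}\in Q_s^n$ with the set $\{(i,x_i)\mid x_i\neq0\}$. The {\em weight} of ${\bf x}$ is the size of this set, and $d_1({\bf x},{\bf y})$ is the size of the symmetric difference of ${\bf x}$ and ${\bf y}$. For $s=2$ this is the ternary distance above, and for $s=1$ it is the binary Hamming distance. We write $T_s(n,d,w)$ for the largest size of a code in $Q_s^n$ with constant weight $w$ and minimum $d_1$-distance at least $d$.

Words of equal weight are at even distance, so we put
\[ d=2t+2 \quad\mbox{and}\quad k=w-t, \qquad\mbox{where } 1\leq t<w\leq n/2 . \]
These assumptions are in force until Section~\ref{sec:fixed}. Two words of weight $w$ are at distance at least $2t+2$ if and only if they have fewer than $k$ elements in common. Finally, $A_r(L,d)$ is the largest size of an $r$-ary code of length $L$ and minimum Hamming distance at least $d$.

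\section{Packing bounds}
\begin{prop}\label{prop:pack}
For $0\leq i\leq t$, we have that
\[ T_s(n,2t+2,w)\leq J_i:=\frac{\binom{n}{k+2i}s^{k+2i}}{\binom{w}{t-i}\binom{n-w}{i}s^i}. \]
\end{prop}
{\bf Proof.}
In a codeword, replace $t-i$ of the non-zero entries by zero, and $i$ of the original zeros by non-zero symbols. This gives $\binom{w}{t-i}\binom{n-w}{i}s^i$ words of weight $k+2i$, all at distance $t$ from the codeword. No word arises from two codewords. $\;\;\;\Box$
\\ \\
The case $i=0$ is the Johnson bound. As $\binom nw\binom wk=\binom nk\binom{n-k}{t}$, it has the two forms
\begin{equation}\label{eq:J}
J:=J_0=\frac{\binom nk s^k}{\binom wt}=\frac{\binom nw s^w}{\binom{n-k}{t}s^t}.
\end{equation}
The other values of $i$ show that $J$ is too large if $kt$ is much larger than $sn$.
\begin{cor}\label{cor:upper}
We have that $T_s(n,2t+2,w)\leq 2^{-m}J$, where $m=\lfloor kt/(16sn)\rfloor$.
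\end{cor}
{\bf Proof.}
As $k\leq n/2$, we have $m\leq t/32$. So for $0\leq i<m$ we have $t-i\geq t/2$ and $n-w-i\geq n/4$, and
\begin{align*}
\frac{J_{i+1}}{J_i}&=s\,\frac{(n-k-2i)(n-k-2i-1)}{(k+2i+1)(k+2i+2)}\cdot\frac{k+i+1}{t-i}\cdot\frac{i+1}{n-w-i}\\
&\leq \frac{sn^2}{k}\cdot\frac2t\cdot\frac{4(i+1)}{n}=\frac{8sn(i+1)}{kt}\leq\frac12 .
\end{align*}
Hence $J_m\leq2^{-m}J$. $\;\;\;\Box$
\\ \\
For later use we record the GV bound. Let $V$ be the number of words of weight $w$ within distance $2t$ of a given word of weight $w$. Each of them contains $k$ elements of the given word, so
\begin{equation}\label{eq:V}
\binom wt\binom{n-w}{t}s^t\leq V\leq\binom wt\binom{n-k}{t}s^t ,
\end{equation}
where the left hand side counts those with $t$ non-zero entries in new positions. The GV bound, which for $s=2$ is \cite[Theorem~3]{Tol}, now reads
\begin{equation}\label{eq:GV}
T_s(n,2t+2,w)\geq\frac{\binom nws^w}{V}\geq\frac{J}{\binom wt}.
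\end{equation}

\section{A construction from codes for the Hamming distance}
\begin{prop}\label{prop:constr}
For all integers $r\geq2$ and $L\geq w$, we have that
\[ T_s(n,2t+2,w)\geq\binom nws^w\cdot\frac{A_r(L,L-k+1)}{r^w}\cdot\left(1-\frac1r\right)^{sn-w}\prod_{j=0}^{w-1}\left(1-\frac jL\right). \]
\end{prop}
{\bf Proof.}
Let $D$ be an $r$-ary code of length $L$ and size $A_r(L,L-k+1)$ in which any two words agree in fewer than $k$ positions. Let $P$ be the set of the $sn$ pairs $(i,a)$ with $1\leq i\leq n$ and $a\in Q_s\setminus\{0\}$. To each $v\in P$ we assign a position $z(v)\in\{1,\ldots,L\}$ and an $r$-ary symbol $\lambda(v)$, all uniformly and independently. For ${\bf c}\in D$, we put
\[ S({\bf c})=\{v\in P\mid c_{z(v)}=\lambda(v)\}. \]
We call ${\bf c}$ {\em good} if $S({\bf c})$ is a word of weight $w$ in $Q_s^n$ and $z$ is injective on $S({\bf c})$.

Let ${\bf c}$ and ${\bf c}'$ be different good words. They agree in position $z(v)$ for each $v\in S({\bf c})\cap S({\bf c}')$, and these positions are distinct. So $|S({\bf c})\cap S({\bf c}')|<k$. Hence the sets $S({\bf c})$ with ${\bf c}$ good are distinct, and they form a code of weight $w$ with minimum distance at least $2t+2$.

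Now fix ${\bf c}\in D$ and a word ${\bf x}$ of weight $w$. The map $z$ is injective on ${\bf x}$ with probability $\prod_{j<w}(1-j/L)$. Given $z$, the elements of $P$ belong to $S({\bf c})$ independently, each with probability $1/r$. So $S({\bf c})={\bf x}$ with probability $r^{-w}(1-1/r)^{sn-w}$. Summing over ${\bf c}$ and ${\bf x}$, we find that the expected number of good words is the claimed bound. $\;\;\;\Box$
\\ \\
The following picture explains our choice of $r$. If $D$ is an MDS code and $L$ is large, then a typical word of weight $k$ lies in exactly one set $S({\bf c})$. For $r\approx sn/t$, the number of further elements of that set is roughly Poisson with mean $t$. It equals $t$ with probability about $1/\sqrt{2\pi t}$, so the code covers about this fraction of the words of weight $k$. The Johnson bound corresponds to covering all of them.

At positive rate, $r$ is bounded while $L$ grows, so we replace MDS codes by the codes of Tsfasman, Vl\u{a}du\c{t} and Zink \cite{TVZ}. We need their bound for every length.
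\begin{prop}\label{prop:AG}
Let $p$ be an odd prime, $r=p^2$ and $1\leq k\leq L$. Then $A_r(L,L-k+1)\geq r^{k-2L/(p-1)}$.
\end{prop}
{\bf Proof.}
For $N\geq2$ not divisible by $p$, put $\psi(N)=N\prod_{\ell\mid N}(1+1/\ell)$, where $\ell$ runs over primes. The modular curve $X_0(N)$ in characteristic $p$ has genus $g\leq\psi(N)/12$, by the genus formula. By Ogg's inequality \cite[Lemma~3.20]{BGGP}, it has at least $(p-1)\psi(N)/12+2$ points over $\mathbb{F}_r$.

We take $N=2^j$, so that $\psi(N)/12=2^{j-3}$, with $j\geq1$ minimal such that $(p-1)2^{j-3}\geq L$. If $j=1$, then $g=0$. Otherwise $g\leq 2^{j-3}<2L/(p-1)$ by minimality. The curve has distinct rational points $P_0,\ldots,P_L$. By the Riemann-Roch theorem, the functions with a pole of order at most $k-1$ at $P_0$ and no other poles form a space of dimension at least $k-g$. A non-zero function in this space has at most $k-1$ zeros. Evaluating at $P_1,\ldots,P_L$ gives the required code. $\;\;\;\Box$
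\\ \\
For $x>1$, we define
\[ \epsilon(x)=x^{-1/4}\sqrt{\ln x}. \]
We can now state our main result. The upper bound is Corollary~\ref{cor:upper}. The lower bound follows from Propositions~\ref{prop:constr} and~\ref{prop:AG} with $r\approx sn/t$ and $L\approx w/\epsilon(r)$; the computation is in Appendix~A.
\begin{theo}\label{th:main}
There is an absolute constant $c$ such that for all $s\geq1$ and $1\leq t<w\leq n/2$,
\[ \frac{1}{e\sqrt t}\,e^{-c\,w\,\epsilon(n/t)}\;\leq\;\frac{T_s(n,2t+2,w)}{J}\;\leq\;2^{-\lfloor t(w-t)/(16sn)\rfloor}. \]
\end{theo}
\begin{cor}\label{cor:threshold}
Let $w\to\infty$. If $w=o(n)$, then $T_s(n,2t+2,w)=e^{-o(w)}J$, uniformly in $s$ and $t$. \\
Conversely, if $s$ is fixed, $t/w\to\theta\in(0,1)$ and $T_s(n,2t+2,w)=e^{-o(w)}J$, then $w=o(n)$.
\end{cor}
{\bf Proof.}
If $w=o(n)$, then $n/t\geq n/w\to\infty$, so $\epsilon(n/t)\to0$; also $\ln t\leq\ln w=o(w)$. For the converse, the upper bound in Theorem~\ref{th:main} gives $w^2/n=o(w)$. $\;\;\;\Box$

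\section{Asymptotics at low weight}
We now let the weight and the distance grow linearly with $n$. For $0<\omega\leq1/2$ and $0<\theta<1$, we define
\[ \rho_s(\theta,\omega)=\limsup_{n\to\infty}\frac1n\ln T_s\bigl(n,2\lfloor\theta\omega n\rfloor+2,\lfloor\omega n\rfloor\bigr). \]
This is the optimal rate, in nats, at relative weight $\omega$ and relative distance $\delta=2\theta\omega$. With $h(x)=-x\ln x-(1-x)\ln(1-x)$, the exponent of (\ref{eq:J}) is
\begin{equation}\label{eq:j}
j_s(\theta,\omega)=h((1-\theta)\omega)+(1-\theta)\omega\ln s-\omega h(\theta).
\end{equation}
\begin{theo}\label{th:rate}
For $0<\omega\leq e^{-2}$, we have that
\begin{equation}\label{eq:gap}
\frac{\ln2}{16s}\,\theta(1-\theta)\,\omega^2\;\leq\;j_s(\theta,\omega)-\rho_s(\theta,\omega)\;\leq\;c\,\omega^{5/4}\sqrt{\ln(1/\omega)}.
\end{equation}
Consequently, as $\omega\to0$, uniformly in $s$ and $\theta$,
\begin{equation}\label{eq:rate}
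\rho_s(\theta,\omega)=(1-\theta)\,\omega\ln\frac s\omega+\varphi(\theta)\,\omega+O\left(\omega^{5/4}\sqrt{\ln(1/\omega)}\right),
\end{equation}
where $\varphi(\theta)=1-\theta+\theta\ln\theta$. The same holds with $\liminf$ in place of $\limsup$.
\end{theo}
{\bf Proof.}
The function $\epsilon$ decreases on $[e^2,\infty)$, so $\epsilon(1/(\theta\omega))\leq\epsilon(1/\omega)$. Taking logarithms in Theorem~\ref{th:main}, dividing by $n$ and letting $n\to\infty$ gives (\ref{eq:gap}). Next we substitute $h(x)=x\ln(e/x)+O(x^2)$ in the first term of (\ref{eq:j}). The terms with $\ln(1-\theta)$ cancel, and we find $j_s(\theta,\omega)=(1-\theta)\omega\ln(s/\omega)+\varphi(\theta)\omega+O(\omega^2)$. $\;\;\;\Box$

\section{Comparison with earlier lower bounds}
The first term of (\ref{eq:rate}) is classical, and the lower bounds differ in the second. By (\ref{eq:J}) and (\ref{eq:V}), the exponent of the GV bound $\binom nws^w/V$ is $j_s(\theta,\omega)-\omega h(\theta)+O(\omega^2)$. Its coefficient of $\omega$ is therefore $\varphi(\theta)-h(\theta)$.

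The concatenated codes of \cite{KS,EZ} split the positions into $w$ blocks and have one non-zero entry in each block. By the Singleton bound, such a code has at most $(sn/w)^{k}$ words, whatever the outer code. Its coefficient of $\omega$ is therefore at most $0$, while $\varphi(\theta)>0$ for $0<\theta<1$. Table~\ref{tab:1} lists some values.
\begin{table}[ht]
\begin{center}
\begin{tabular}{l|rrrr}
$\theta$ & $0.1$ & $0.25$ & $0.5$ & $0.75$ \\ \hline
GV bound & $0.345$ & $-0.159$ & $-0.540$ & $-0.528$ \\
concatenation, at most & $0$ & $0$ & $0$ & $0$ \\
optimal codes (Theorem~\ref{th:rate}) & $0.670$ & $0.403$ & $0.153$ & $0.034$
\end{tabular}
\end{center}
\vspace{-3mm}
\caption{The coefficient of $\omega$ in the rate.}
\label{tab:1}
\end{table}

So for each fixed $\theta$ and all sufficiently small $\omega$, our codes are exponentially larger than those given by either method. The part of the gap between the GV and Johnson exponents that remains open tends to zero with $\omega$. The error term decays slowly, so $\omega$ has to be small for the gain to appear. We do not know the true order of the difference in (\ref{eq:gap}).

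\section{Codes correcting a fixed number of errors}\label{sec:fixed}
In this section there is no weight constraint. A {\em channel} is an alphabet $X$ of size $q$ with a non-empty set $E$ of arcs $a\to b$, where $a\neq b$. An error replaces an entry $a$ by some $b$ with $a\to b$, and several errors may hit the same position. A code corrects $t\geq 1$ errors if no word arises from two different codewords by at most $t$ errors each. We write $M(n,t)$ for the largest size of such a code of length $n$, and $\mu=|E|/q$ for the average degree. The Hamming bound with the average ball size (cf.\ \cite{FVY}) is asymptotically equal to
\[ H(n,t)=\frac{t!\,q^n}{(\mu n)^t}. \]
For a fixed channel and fixed $t$, a standard argument, given in Appendix~B, shows that
\begin{equation}\label{eq:H}
M(n,t)\leq(1+o(1))H(n,t).
\end{equation}

We call a channel {\em descending} if there is a map $\pi$ from $X$ to the vertices of a finite rooted tree $F$ such that
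\begin{itemize}
\item[(i)] if $a\to b$, then $\pi(b)$ is the parent of $\pi(a)$;
\item[(ii)] if $a\to b$, $a'\to b$ and $a\neq a'$, then $\pi(a)\neq\pi(a')$.
\end{itemize}
For these channels we adapt Proposition~\ref{prop:constr}. Each position gets its own evaluation point, and values of polynomials are replaced by Taylor expansions, as in the codes of \cite{RT}.
\begin{theo}\label{th:desc}
Consider a descending channel, and let $r\geq n$ be a prime power such that no vertex of $F$ has more than $r$ children. Then for all $t$,
\[ M(n,t)\geq\frac{q^n}{r^t}\left(1-\frac\mu r\right)^n . \]
\end{theo}
{\bf Proof.}
We fix distinct $z_1,\ldots,z_n\in\mathbb{F}_r$. For each position $i$ and each vertex of $F$, we label the children of that vertex by a uniformly random injection into $\mathbb{F}_r$, all independently. Let $\lambda_i(v)$ be the label of $v$ for position $i$. If $v_0,v_1,\ldots,v_m=v$ is the path from the root to $v$, we say that $f\in\mathbb{F}_r[z]$ {\em matches $v$ at $i$} if
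\[ f\equiv\sum_{j=1}^m\lambda_i(v_j)(z-z_i)^{j-1} \pmod{(z-z_i)^m}. \]
In that case $f$ also matches all ancestors of $v$ at $i$, and it matches at most one child of $v$ at $i$.

For ${\bf x}\in X^n$, let $\Delta({\bf x})$ be the sum of the depths of $\pi(x_1),\ldots,\pi(x_n)$. By the Chinese remainder theorem, exactly one polynomial $f_{\bf x}$ of degree less than $\Delta({\bf x})$ matches $\pi(x_i)$ at $i$ for all $i$. (The zero polynomial has degree $-\infty$.) The code $C$ consists of the words ${\bf x}$ for which
\begin{itemize}
\item[(a)] $\deg f_{\bf x}<\Delta({\bf x})-t$, and
\item[(b)] there are no $i$ and $a$ such that $a\to x_i$ and $f_{\bf x}$ matches $\pi(a)$ at $i$.
\end{itemize}

Suppose that ${\bf y}$ arises from ${\bf x}\in C$ by at most $t$ errors. By (i), $f_{\bf x}$ matches $\pi(y_i)$ at $i$ for all $i$, and $\Delta({\bf y})\geq\Delta({\bf x})-t>\deg f_{\bf x}$. Hence $f_{\bf x}=f_{\bf y}$. The errors in position $i$ form a chain $x_i=a_m\to\cdots\to a_0=y_i$, and $f_{\bf y}$ matches every $\pi(a_j)$ at $i$. By (ii), for each symbol $b$ there is at most one $a\to b$ such that $f_{\bf y}$ matches $\pi(a)$ at $i$. By (b), there is none for $b=x_i$. So we recover $x_i$ by starting at $y_i$ and following such arcs backwards for as long as possible. Thus $C$ corrects $t$ errors.

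Now fix ${\bf x}\in X^n$. The labels on the paths to $\pi(x_1),\ldots,\pi(x_n)$ come from different injections, so they are independent and uniform. Hence $f_{\bf x}$ is uniform among the polynomials of degree less than $\Delta({\bf x})$, and (a) holds with probability at least $r^{-t}$. The labels for position $i$ of the children of $\pi(x_i)$ are independent of $f_{\bf x}$, and are independent for different $i$. Let $\iota(b)$ be the number of arcs into $b$. By (i) and (ii), given $f_{\bf x}$, condition (b) holds with probability $\prod_i(1-\iota(x_i)/r)$. The expected size of $C$ is therefore at least
\[ r^{-t}\Bigl(\sum_{b\in X}\bigl(1-\iota(b)/r\bigr)\Bigr)^n=r^{-t}\bigl(q-|E|/r\bigr)^n. \;\;\;\Box \]

We call a channel {\em one-way} if no symbol has both an incoming and an outgoing arc.
\begin{cor}\label{cor:oneway}
For a fixed one-way channel and a fixed $t\leq\mu$, we have as $n\to\infty$ that
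\[ \frac{t^te^{-t}}{t!}-o(1)\;\leq\;\frac{M(n,t)}{H(n,t)}\;\leq\;1+o(1). \]
Here $t^te^{-t}/t!\geq1/(e\sqrt t)$.
\end{cor}
{\bf Proof.}
Map the symbols with an outgoing arc to distinct children of the root, and all other symbols to the root. This shows that the channel is descending. Let $r$ be the least prime that is at least $\mu n/t$. Then $r\geq n$ and $r\sim\mu n/t$, so Theorem~\ref{th:desc} gives $M(n,t)\geq(1-o(1))\,q^ne^{-t}(t/(\mu n))^t$. The upper bound is (\ref{eq:H}). $\;\;\;\Box$
\\ \\
The classical approach is a checksum as in \cite{GS}, built on the sets of Bose and Chowla \cite{BC}. If $\alpha$ symbols have an outgoing arc, it uses about $(\alpha n)^t$ syndromes. As $\alpha\geq\mu$, it guarantees no more than a fraction $1/t!$ of $H(n,t)$, which is also the packing density of long binary BCH codes. Corollary~\ref{cor:oneway} replaces $t!$ by $e\sqrt t$.

Some restriction on $t$ is needed for such a result. The following proposition, proved in Appendix~B, shows that a polynomial loss is in general impossible once $t$ is much larger than $\mu\ln\mu$.
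\begin{prop}\label{prop:sharp}
Let $X$ be the disjoint union of sets $A$ and $B$ of size $s$, and let $E$ consist of all arcs from $A$ to $B$, so that $\mu=s/2$. For fixed $s$ and $t$, we have that
\[ M(n,t)\leq(1+o(1))\,(t+1)\left(1+\frac1s\right)^{-t}H(n,t). \]
\end{prop}

Finally, let $X$ be a tree with $q\geq2$ vertices, and let the distance of two words be the sum of the tree distances of their entries. The path gives the $q$-ary $\ell_1$-distance, and the star gives the $d_1$-distance on $Q_{q-1}^n$. We write $T_X(n,d)$ for the largest size of a code with minimum distance at least $d$.
\begin{cor}\label{cor:tree}
Let $n\geq\max(2,t)$, and let $X$ have maximum degree at most $n$. Then
\[ \frac{q^n}{4(2t+1)(2n)^t}\;\leq\;T_X(n,2t+1)\;\leq\;\frac{q^n}{\binom nt}. \]
\end{cor}
{\bf Proof.}
Every ball of radius $t$ has at least $\binom nt$ words, which gives the upper bound. For the lower bound, we choose a root and direct all edges towards it. This channel is descending, with $F=X$ and $\mu<1$. Theorem~\ref{th:desc}, with a prime $r$ between $n$ and $2n$, gives a code that corrects $t$ errors on it and has at least $q^n(2n)^{-t}/4$ words. We keep a largest subcode on which $\Delta$ is constant modulo $2t+1$.

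Let ${\bf x}$ and ${\bf x}'$ be words of this subcode at distance at most $2t$. Then $|\Delta({\bf x})-\Delta({\bf x}')|\leq2t$, so $\Delta({\bf x})=\Delta({\bf x}')$. Let $y_i$ be the deepest common ancestor of $x_i$ and $x_i'$. The distance of ${\bf x}$ and ${\bf x}'$ is $2(\Delta({\bf x})-\Delta({\bf y}))$. So ${\bf y}$ arises from both words by at most $t$ errors, and ${\bf x}={\bf x}'$. $\;\;\;\Box$
\\ \\
The two bounds differ by a factor that is bounded in terms of $t$ alone. For paths, checksums achieve this as well. For the star, the ball around the all-zero word has more than $\binom nt(q-1)^t$ words, so every partition of $X^n$ into codes of distance $2t+1$ has at least that many classes. Averaging over syndromes thus loses a factor of order $(q-1)^t$, which Corollary~\ref{cor:tree} avoids. For these alphabets, the order of magnitude of the optimal code is set by the average ball, not by the largest one.

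\section*{Appendix A: Proof of Theorem~\ref{th:main}}
It remains to prove the lower bound. By Ingham's theorem \cite{Ing}, the interval $[x,x+x^{3/4}]$ contains a prime for all large $x$. So there is an absolute constant $K_0\geq e^2$ such that for every $K\geq K_0$ we have $\epsilon(K)\leq1/2$ and $K^{-1/8}\leq1/4$, and there is an odd prime $p$ with
\[ \sqrt K\leq p\leq\sqrt K\,(1+K^{-1/8}). \]

First suppose that $n/t<K_0$. As $n/t>2$, we have $\epsilon(n/t)\geq K_0^{-1/4}\sqrt{\ln2}$. By (\ref{eq:GV}), $T_s(n,2t+2,w)\geq2^{-w}J$, which proves the bound for every $c\geq K_0^{1/4}$.

Now suppose that $n/t\geq K_0$. We put $K=sn/t$, take $p$ as above, and set
\[ r=p^2,\qquad u=K/r,\qquad L=\lceil w/\epsilon(K)\rceil . \]
Then $1/2\leq1-2K^{-1/8}\leq u\leq1$ and $2w\leq L\leq2w/\epsilon(K)$. By Propositions~\ref{prop:constr} and~\ref{prop:AG} and the second form of (\ref{eq:J}), we have $T_s(n,2t+2,w)/J\geq F_1F_2F_3$, where
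\[ F_1=\prod_{j=0}^{w-1}\Bigl(1-\frac jL\Bigr),\quad F_2=r^{-2L/(p-1)},\quad F_3=\binom{n-k}{t}\Bigl(\frac sr\Bigr)^t\Bigl(1-\frac1r\Bigr)^{sn}. \]
We will use that
\begin{equation}\label{eq:log}
\ln(1-x)\geq-x-x^2\geq-2x \qquad\mbox{for } 0\leq x\leq1/2 .
\end{equation}
This gives $-\ln F_1\leq w^2/L\leq w\,\epsilon(K)$. Next, $p-1\geq\sqrt K/2$ and $\ln r\leq2\ln K$, so
\[ -\ln F_2\leq\frac{16w}{\epsilon(K)}\cdot\frac{\ln K}{\sqrt K}=16\,w\,\epsilon(K). \]
For $F_3$, the inequalities $\binom{n-k}{t}\geq(n-w)^t/t!$ and $t!\leq e\sqrt t\,(t/e)^t$ give
\[ \binom{n-k}{t}\Bigl(\frac sr\Bigr)^t\geq\frac{1}{e\sqrt t}\Bigl(e\,u\Bigl(1-\frac wn\Bigr)\Bigr)^t . \]
Moreover,
\[ -sn\ln\Bigl(1-\frac1r\Bigr)\leq\frac{tK}{r-1}=tu+\frac{tu}{r-1}\leq tu+\frac{2t}{K}. \]
By (\ref{eq:log}), we have $1-u+\ln u\geq-(1-u)^2\geq-4K^{-1/4}$ and $\ln(1-w/n)\geq-2w/n$. Together these give
\[ -\ln\bigl(e\sqrt t\,F_3\bigr)\leq4tK^{-1/4}+\frac{2tw}{n}+\frac{2t}{K}\leq8w\Bigl(\frac tn\Bigr)^{1/4}\leq8\,w\,\epsilon(n/t). \]
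Finally, $\epsilon(K)\leq\epsilon(n/t)$, because $K\geq n/t\geq e^2$. So the theorem holds with $c=\max(25,K_0^{1/4})$. $\;\;\;\Box$

\section*{Appendix B: Proofs of (\ref{eq:H}) and Proposition~\ref{prop:sharp}}
For a word ${\bf x}$, let $N({\bf x})$ be the sum of the out-degrees of its entries. Its mean over $X^n$ is $\mu n$. By Hoeffding's inequality, at most $q^n\exp(-2n^{1/3}/q^2)=o(H(n,t))$ words have $N({\bf x})<\mu n-n^{2/3}$. From any other word, single errors in $t$ different positions produce at least $(\mu n-n^{2/3}-tq)^t/t!$ different words, for large $n$. These sets are disjoint for different codewords, and (\ref{eq:H}) follows.

We turn to Proposition~\ref{prop:sharp}. Let $C$ correct $t$ errors, and let $C_w$ be the set of codewords with exactly $w$ entries in $A$. By Hoeffding's inequality, the values of $w$ with $|w-n/2|>n^{2/3}$ contribute $o(H(n,t))$ words. Consider any other $w$.

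For ${\bf b}\in B^n$, take the words of $C_w$ that agree with ${\bf b}$ in all their entries from $B$, and replace these entries by $0$. This gives distinct words of weight $w$ in $Q_s^n$, with $A$ as the set of non-zero symbols. If two of them had at least $w-t$ elements in common, then changing the remaining entries from $A$ into those of ${\bf b}$ would turn both codewords into the same word, with at most $t$ errors each. So these words have minimum distance at least $2t+2$. The proof of Proposition~\ref{prop:pack} does not use that $w\leq n/2$, so for each $i\leq t$ their number is at most
\[ J_i=(1+o(1))\binom nw s^{w-t+i}\,\frac{i!\,(t-i)!}{(n/2)^t}, \]
uniformly in the values of $w$ under consideration.

Each word of $C_w$ is counted for $s^w$ of the $s^n$ choices of ${\bf b}$, so $|C_w|\leq s^{n-w}J_i$. Summing over $w$, we obtain
\[ |C|\leq(1+o(1))\,\frac{s^i}{\binom ti}\,H(n,t). \]
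As $\sum_{i=0}^t\binom tis^{-i}=(1+1/s)^t$, some $i$ has $\binom tis^{-i}\geq(1+1/s)^t/(t+1)$. $\;\;\;\Box$

\end{document}
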